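# The Cost of Tight and Explicit Embeddings in Semilattices

Claude

*Autonomous unpublished manuscript*

## Abstract

A problem is often easier to handle when it is stated with extra symbols that play no part in its solutions. In a semantic embedding in a semilattice, auxiliary constants are used to make the embedding tight or, more strongly, explicit. The known construction spends one constant for each sentence that separates solutions. Here we ask how many constants are needed.

We show that every embedding with $n$ interpretation constants can be made tight by adding at most $\lceil 3n/4\rceil$ constants. One constant is enough when the separating sentences share their right-hand side, as they do for N-Queens and Sudoku. For the problem of ranking $n$ items, with $n$ large, every tight embedding needs at least $n/(17\log\log n)$ auxiliary constants. This determines the worst-case cost of tightness up to a factor $O(\log\log n)$. Every explicit embedding of the same problem needs at least $n(n-1)/4$ auxiliary constants, which is within a factor 4 of the known construction.

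## 1 Introduction

An object that is awkward to describe is often the projection of a larger and better behaved one. The convex hull of the permutations of $(1,\dots,n)$, for example, has exponentially many facets. It is nevertheless the projection of a polytope with $O(n\log n)$ facets, and this order is optimal [4]. Whenever such an enlargement exists, one can ask how small it can be.

Martin-Maroto and de Polavieja [1] use an enlargement of this kind for problems stated as sentences about a semilattice. These statements, called semantic embeddings, are the input of Algebraic Machine Learning [3]. Models are described by their atoms [2], and an embedding is *tight* when the non-redundant atoms of each freest solution model are already non-redundant in the freest model of the embedding. A search for solutions can then ignore redundant atoms.

The general method for obtaining tightness in [1] passes through a stronger property, being *explicit*. It adds one *context constant* for each sentence of the separator set $\Gamma$. A criterion for reusing these constants is also given, but the number of constants that either property requires is not studied.

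Here we ask whether tightness is cheaper than explicitness, and how cheap it can be. We show that $\lceil 3n/4\rceil$ new constants always suffice, where $n$ is the number of interpretation constants, even though $\Gamma$ can be exponentially large in $n$. For the lower bounds we use the problem whose solutions are the rankings of $n\ge2$ items. The least number of auxiliary constants in an embedding of this problem is bounded as follows.

| Kind of embedding | At least | At most |
|---|---|---|
| tight | $n/(17\log\log n)$, for large $n$ | $\lceil 3n/4\rceil$ |
| tight and simple | $\lfloor n/2\rfloor$ | $n$ |
| explicit | $n(n-1)/4$ | $n(n-1)$, from [1] |

"Simple" means that each positive sentence mentions at most one auxiliary constant, on its right-hand side, as in the construction of [1]. The first and third lower bounds place no restriction on the number or the form of the sentences. The first is our main result. We do not know whether its factor $\log\log n$ can be removed.

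Non-redundant atoms are the complements of the meet-irreducible sets of a closure system. The behaviour of these sets under extensions is studied in [7, 8], with the aim of computing them. The closest earlier lower bound we know concerns partitions of the power set into union-free classes, which need linearly many classes [5, 6]. A tight embedding of the ranking problem with $k$ auxiliary constants yields such a partition of the non-empty sets into $2^k$ classes, so that route gives only $k\ge\log n-O(1)$. Our proof instead compresses a random permutation. This is a standard method [9], which we apply at about $\log\log n$ time scales.

Section 2 contains the definitions, and sections 3 and 4 give examples. Section 5 collects the facts we take from [1, 2]. Section 6 develops the combinatorial tool behind the main lower bound. The theorems on embeddings are proved in section 7, and simple embeddings are treated in section 8.

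## 2 Definitions

We recall the setting of [1, 2]. A *term* over a finite set $C$ of constants is an idempotent summation $c_1\odot\dots\odot c_m$ with $m\ge1$. A *positive duple* is a sentence $a\le b$ between terms, and a *negative duple* is a sentence $a\not\le b$. The freest semilattice over $C$ that satisfies a set $\Sigma$ of positive duples is $F_C(\Sigma)$.

**Definition 2.1.** A *problem* has a set $Q$ of *interpretation constants*, a *separator set* $\Gamma$ of positive duples over $Q$, and a family of subsets $S\subseteq\Gamma$, its *solutions*. A model *realizes* $S$ if the duples of $\Gamma$ that it satisfies are exactly those of $S$.

**Definition 2.2.** An *embedding* $(C,R,\Xi)$ of the problem consists of constants $C\supseteq Q$, a set $R=R^+\cup R^-$ of positive and negative duples over $C$, and a *scope sentence* $\Xi$, which is a Boolean combination of duples of $\Gamma$. The subsets of $\Gamma$ realized by models of $R\wedge\Xi$ must be exactly the solutions. The constants of $C-Q$ are *auxiliary*.

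The *freest model* of the embedding is $F_C(R^+)$. The *freest solution model* of $S$ is $F_S=F_C(R^+\cup S)$.

We identify an atom with its upper constant segment, a non-empty subset of $C$. If a set of atoms spawns a model, the atoms of the model are the unions of members of that set. An atom is *redundant* if it is a union of strictly smaller atoms of the model.

**Definition 2.3.** A set $U\subseteq C$ *meets* a term if it contains one of the constants of the term. It *respects* $a\le b$ if it meets $b$ or does not meet $a$. We write $\mathcal A(\Sigma)$ for the family of subsets of $C$ that respect every duple of $\Sigma$. A *lift* of $A\subseteq Q$ is a set $U\in\mathcal A(R^+)$ with $U\cap Q=A$.

By theorem 1, the atoms of $F_C(\Sigma)$ are the non-empty members of $\mathcal A(\Sigma)$.

### 2.1 Tight, explicit and simple embeddings

The next two definitions come from [1].

**Definition 2.4.** An embedding is *tight* if, for each solution $S$, all non-redundant atoms of $F_S$ are non-redundant in $F_C(R^+)$.

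**Definition 2.5.** An embedding is *explicit* if each solution $S$ has a set $K_S$, with $Q\subseteq K_S\subseteq C$, such that
$$F_S=F_C(R^+)^{\vee K_S}\oplus F_{C-K_S}(\emptyset).$$
That is, $F_S$ is spawned by the atoms of $F_C(R^+)$ contained in $K_S$, the atom $K_S$, and the singletons of $C-K_S$.

Explicit embeddings are tight [1, theorem 21]. We add two notions.

**Definition 2.6.** An embedding is *simple* if each duple of $R^+$ has no auxiliary constant on its left-hand side and at most one on its right-hand side.

**Definition 2.7.** The *width* of $\Gamma$ is the least number $r$ of terms $b_1,\dots,b_r$ over $Q$ such that every right-hand side in $\Gamma$ is a summation of some of them.

The width is at most $|Q|$, and at most the number of distinct right-hand sides in $\Gamma$. Theorem 4 makes any embedding tight with $\lceil3r/4\rceil$ new constants.

## 3 The Ranking Problem

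Let $|Q|=n\ge2$, and let $\Gamma$ consist of the duples $a\le b$ for distinct $a,b\in Q$. The solutions of the *ranking problem* are the $n!$ linear orders $q_1>q_2>\dots>q_n$ of $Q$. The scope sentence says that, for each pair, exactly one of $a\le b$ and $b\le a$ holds.

The subsets of $Q$ that respect a ranking are its *top sets*
$$T_i=\{q_1,\dots,q_i\},\qquad 0\le i\le n.$$

**First embedding.** Take $C=Q$ and $R=\emptyset$. The non-redundant atoms of the freest model are the singletons, while those of $F_S$ are $T_1,\dots,T_n$. The embedding is not tight.

**Second embedding.** The construction of [1] adds the duples $a\le b\odot g_{ab}$, with $n(n-1)$ new constants. It is explicit. By theorem 6, every explicit embedding needs at least a quarter of this number.

**Third embedding.** Use one constant $g_q$ and one duple
$$\textstyle\bigodot Q\le q\odot g_q$$
for each $q\in Q$. This is the familiar dual-rail idea, with $g_q$ acting as a negation of $q$. The non-redundant atoms of the freest model are the singletons $\{g_q\}$ and the sets $A\cup\{g_q:q\notin A\}$ for $\emptyset\ne A\subseteq Q$. Those of $F_S$ are the same singletons and the sets for which $A$ is a top set of $S$. The embedding is tight and simple.

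**Fourth embedding.** Four items $a,b,c,d$ need only three auxiliary constants $x,y,z$. Write sets as words, and let $\mathcal B=\{abc,abd,acd,bcd,abcd\}$. For each $Z\subseteq\{x,y,z\}$ define a family $\mathcal H_Z$ by the table below.

| $Z$ | $\mathcal H_Z$ |
|---|---|
| $\emptyset$ | $\{abcd\}$ |
| $x$ | $\mathcal B$ |
| $y$ | $\mathcal B$ |
| $z$ | $\{ab,abcd\}$ |
| $xy$ | $\{d,ac,bc\}\cup\mathcal B$ |
| $xz$ | $\{c,ab,ad,bd\}\cup\mathcal B$ |
| $yz$ | $\{a,b,ab,cd\}\cup\mathcal B$ |
| $xyz$ | all subsets of $abcd$ |

The proof of theorem 4 gives duples that are respected by $A\cup Z$ exactly when $A=\emptyset$ or $A\in\mathcal H_Z$. The non-redundant atoms of their freest model are
$$x,\ y,\ z,\ ayz,\ byz,\ cdyz,\ cxz,\ adxz,\ bdxz,\ dxy,\ acxy,\ bcxy,\ abz,\ abcd,$$
together with the eight sets made of three items and one of $x,y$. For the ranking $a>b>c>d$, for example,
$$F_S=[\,x,\ y,\ z,\ ayz,\ abz,\ abcx,\ abcy,\ abcd\,].$$
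All these atoms are in the list, as tightness requires.

## 4 N-Queens and Sudoku

In the N-Queens embeddings of [1], every duple of $\Gamma$ has the board constant $B$ as its right-hand side. In the Sudoku embedding the same is true of the grid constant. Both separator sets therefore have width 1.

Those embeddings use $2M^2$ context constants for an $M\times M$ board and 729 for the $9\times9$ Sudoku. Suppose that only tightness is wanted. We can delete the context constants and their duples, call the remaining set of constants $C$, and add the single duple
$$\textstyle\bigodot C\le B\odot g$$
with one new constant $g$. For Sudoku, the grid constant replaces $B$. By theorem 4 the result is tight, although it need not be explicit.

## 5 Prerequisites

The first result restates basic facts of [2] in our notation.

**Theorem 1.** *Let $\Sigma$ be a set of positive duples over $C$.*

*i) $\mathcal A(\Sigma)$ is closed under unions and contains $\emptyset$ and $C$.*

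*ii) $F_C(\Sigma)\models a\le b$ if and only if every member of $\mathcal A(\Sigma)$ respects $a\le b$.*

*iii) The atoms of $F_C(\Sigma)$ are the non-empty members of $\mathcal A(\Sigma)$.*

*Proof.* Part (i) is immediate.

(ii) A set $U$ defines a homomorphism from terms to $(\{0,1\},\max)$, which sends a term to 1 when $U$ meets it. If $U$ respects $\Sigma$, this homomorphism factors through $F_C(\Sigma)$, so $U$ respects every positive duple true there. Conversely, if $a\not\le b$ in $F_C(\Sigma)$, the set of constants not below $b$ respects $\Sigma$ and does not respect $a\le b$.

(iii) An atom belongs to a model when adding it leaves the model unchanged, that is, when it respects every positive duple true in the model. Now apply (ii). ∎

**Theorem 2.** *Given an embedding, add for each duple $\sigma=(a\le b)$ of $\Gamma$ a new constant $g_\sigma$ and the duple $a\le b\odot g_\sigma$. The result is an explicit embedding of the same problem.*

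*Proof.* This is [1, theorem 22]. ∎

## 6 Context systems and delays

We will see in lemma 7.1 that every tight embedding of the ranking problem produces the following structure.

**Definition 6.1.** A *context system* on finite sets $Q$ and $G$ assigns to each $Y\subseteq G$ a union-closed family $\mathcal F_Y$ of subsets of $Q$, containing $\emptyset$, such that:

- (C1) $\mathcal F_\emptyset$ contains every subset of $Q$;
- (C2) if $A,B\in\mathcal F_Y$ are incomparable, then $A\cup B\in\mathcal F_{Y+g}$ for some $g\in G-Y$.

Fix a context system, and put $n=|Q|\ge4$ and $k=|G|$. Let $\operatorname{int}_Y(A)$ be the largest member of $\mathcal F_Y$ contained in $A$. It exists by union-closure and is monotone in $A$.

Let $N=2^\ell$ be the largest power of two with $2N\le n$, so that $N>n/4$. Fix $V\subseteq Q$ with $|V|=2N$.

**Definition 6.2.** An *arrangement* is a set $A_0\subset V$ of size $N$ together with an ordering $c_1,\dots,c_N$ of $V-A_0$. We put $A_t=A_0\cup\{c_1,\dots,c_t\}$.

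A *schedule* for the arrangement is a chain $\emptyset=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_N\subseteq G$ such that the sets $I_t=\operatorname{int}_{Y_t}(A_t)$ satisfy $I_0\subseteq I_1\subseteq\dots\subseteq I_N$.

A constant is *pending* at time $t$ if it lies in $A_t-I_t$. Its *delay* is the number of times at which it is pending.

By (C1), $I_0=A_0$, so the constants of $A_0$ are never pending. Since the $I_t$ increase, a constant $c_s$ of delay $d$ is pending exactly at the times $s,\dots,s+d-1$.

We first show that a small $k$ forces many delays. We then show that a delayed constant reveals information about its position, so a random arrangement cannot have many delays.

**Lemma 6.1.** *In any arrangement, some of the pairs $(c_{2i-1},c_{2i})$ can be transposed so that the resulting arrangement has a schedule with at least $N/2-k$ constants of positive delay.*

*Proof.* Suppose the order and the schedule have been chosen up to an even time $t<N$. Let $Y=Y_t$, let $\{a,b\}$ be the next pair, and put
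$$J_a=\operatorname{int}_Y(A_t+a),\qquad J_b=\operatorname{int}_Y(A_t+b).$$

If $a\notin J_a$, list $a$ first and set $Y_{t+1}=Y_{t+2}=Y$. Then $I_t\subseteq I_{t+1}\subseteq I_{t+2}$, and $a$ is pending at time $t+1$. If instead $b\notin J_b$, do the same with $b$ first.

Otherwise $a\in J_a-J_b$ and $b\in J_b-J_a$. By (C2), there is $g\notin Y$ with $J_a\cup J_b\in\mathcal F_{Y+g}$. List $a$ first, and set $Y_{t+1}=Y$ and $Y_{t+2}=Y+g$. Then
$$I_t\subseteq I_{t+1}=J_a\subseteq J_a\cup J_b\subseteq I_{t+2}.$$

The last case enlarges $Y$, so it occurs for at most $k$ of the $N/2$ pairs. Every other pair contains a constant of positive delay. ∎

**Lemma 6.2.** *Let $1\le\tau\le\sigma\le N$ be powers of two, let $m=N/\tau$, and let $h$ be a positive integer. The probability that a uniformly random arrangement has a schedule with at least $h$ constants of delay in $[\tau,\sigma]$ is at most*
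$$(m+1)^k\,(2e)^N\,(\sigma/N)^h.$$

*Proof.* We may assume $h\le N$. Condition on $A_0$. Call the times $\tau,2\tau,\dots,m\tau$ *checkpoints*, and call $A_{j\tau}-A_{(j-1)\tau}$ the $j$-th *window*. The windows form a uniformly random ordered partition of $V-A_0$ into $m$ sets of size $\tau$. The number of such partitions is
$$\frac{N!}{(\tau!)^m}\ge\frac{(N/e)^N}{\tau^N}=(m/e)^N.$$

We count the partitions that arise from an arrangement with a schedule as in the statement. For each such partition, choose an arrangement, a schedule, and a set $X$ of $h$ constants with delay in $[\tau,\sigma]$.

For $c\in X$, let $\nu(c)$ be the number of checkpoints at which $c$ is pending. Since its delay is at least $\tau$, the constant $c$ is pending at the checkpoint that ends its own window. Since its delay is at most $\sigma$, we have $1\le\nu(c)\le\sigma/\tau$.

Record the following data.

1. The sets $Y_t$ at the checkpoints. They form a chain, so there are at most $(m+1)^k$ possibilities.
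2. The set $X$, with at most $2^N$ possibilities.
3. The numbers $\nu(c)$ for $c\in X$, with at most $(\sigma/\tau)^h$ possibilities.
4. The windows of the other $N-h$ constants, with at most $m^{N-h}$ possibilities.

These data determine the partition. We recover it backwards, starting from $A_N=V$. Suppose $A_t$ is known at all checkpoints $t\ge j\tau$. By item 1, the pending sets at those checkpoints are known too.

Consider $c\in X\cap A_{j\tau}$. If $c$ lies in window $j$, it is pending at exactly $\nu(c)$ of those checkpoints. If it lies in an earlier window, it is pending at an earlier checkpoint, and hence at fewer than $\nu(c)$ of those checkpoints. We therefore know which members of $X$ lie in window $j$. Item 4 gives the rest of the window, and so $A_{(j-1)\tau}$ is determined.

The probability is thus at most
$$(m+1)^k\,2^N(\sigma/\tau)^h\,m^{N-h}\,(e/m)^N,$$
which is the stated bound because $m\tau=N$. ∎

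This estimate is weak when $\sigma$ is close to $N$. The longest delays are controlled with the help of $A_0$.

**Lemma 6.3.** *Let $0\le u\le\ell$ be an integer and let $\sigma=N/2^u$. With probability at least $3/4$, a uniformly random arrangement satisfies*
$$A_0\subseteq\operatorname{int}_Y(A_t)\ \Longrightarrow\ |A_t-\operatorname{int}_Y(A_t)|\le k+u+1$$
*for every $Y\subseteq G$ and every $t\in\{\sigma,2\sigma,\dots,N\}$.*

*Proof.* Fix $Y$ and $t$, and condition on $A_t$. The set $D=A_t-\operatorname{int}_Y(A_t)$ is then fixed, while $A_0$ is a uniformly random $N$-subset of $A_t$. The probability that $A_0$ is disjoint from $D$ is at most $(t/(N+t))^{|D|}\le2^{-|D|}$. So the implication fails with probability at most $2^{-(k+u+2)}$. There are $2^{k+u}$ pairs $(Y,t)$. ∎

**Theorem 3.** *For all sufficiently large $n$, every context system with $|Q|=n$ has*
$$|G|\ge\frac{n}{17\log\log n}.$$

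*Proof.* We may assume $k\le N$, since otherwise $k>n/4$. Put $u=\lfloor\frac12\log\log\ell\rfloor$. Then $u\to\infty$ as $n\to\infty$, and $2^u\le\sqrt{\log\ell}$. Take $n$ large enough that $2\le u<\ell$.

Define
$$u_j=2^ju,\qquad \sigma_j=\max(1,\,N/2^{u_j}),$$
and let $J$ be the least index with $u_J\ge\ell$. Then $J\le\log\ell$. The ranges $[\sigma_{j+1},\sigma_j]$ with $0\le j<J$ cover all delays from 1 to $\sigma_0$.

For $j<J$, apply lemma 6.2 with $\tau=\sigma_{j+1}$, $\sigma=\sigma_j$ and
$$h=h_j=\lceil 2k+5N/u_j\rceil.$$
Here $m+1\le2^{2u_j+1}$, $\sigma/N=2^{-u_j}$ and $2e<8$. The probability in the lemma is therefore at most
$$2^{(2u_j+1)k+3N-2u_jk-5N}=2^{k-2N}\le2^{-N}.$$

There are $2^{N/2}$ ways to transpose some of the pairs $(c_{2i-1},c_{2i})$, and each preserves the uniform distribution. Since $J\,2^{N/2}\,2^{-N}<3/4$ for large $n$, some arrangement has both of the following properties.

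- (a) It satisfies the conclusion of lemma 6.3.
- (b) After any such transpositions, every schedule has fewer than $h_j$ constants with delay in $[\sigma_{j+1},\sigma_j]$, for every $j<J$.

Apply lemma 6.1 to this arrangement. We obtain a schedule with at least $N/2-k$ constants of positive delay. By (b), the number with delay between 1 and $\sigma_0$ is at most
$$\sum_{j<J}\left(2k+\frac{5N}{u_j}\right)\le2k\log\ell+\frac{10N}{u}.$$

A constant with delay larger than $\sigma_0$ is pending at one of the $2^u$ times $\sigma_0,2\sigma_0,\dots,N$. These times are even, so the transpositions have not changed the corresponding sets $A_t$. Since $A_0\subseteq I_t$, property (a) shows that there are at most $2^u(k+u+1)$ such constants.

Altogether,
$$\frac N2-k\le2k\log\ell+\frac{10N}{u}+2^u(k+u+1).$$
By the choice of $u$, this gives $(\frac12-o(1))N\le(2+o(1))\,k\log\ell$. As $N>n/4$ and $\log\ell\le\log\log n$, we conclude that $k\ge(\frac1{16}-o(1))\,n/\log\log n$. ∎

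## 7 Theorems

**Theorem 4.** *Let $(C,R,\Xi)$ be an embedding of a problem whose separator set has width $r$. There are a set $G$ of $\lceil3r/4\rceil$ new constants and a set $R'$ of $O(r)$ positive duples over $C\cup G$ such that:*

*i) Every model of $R$ becomes a model of $R\cup R'$ when the new constants are set equal to $\bigodot C$. In particular, $R'$ adds no consequences over $C$, and $(C\cup G,R\cup R',\Xi)$ is an embedding of the same problem.*

*ii) This embedding is tight.*

*Proof.* Let $b_1,\dots,b_r$ be as in definition 2.7. For $A\subseteq C$, let $p(A)$ be the set of terms $b_i$ that $A$ meets.

Split the terms into $\lfloor r/4\rfloor$ blocks of four and at most three blocks of one. A block of four receives three new constants and the families $\mathcal H_Z$ of section 3, with its terms in the roles of $a,b,c,d$. A block $\{b\}$ receives one new constant $g$ and the families $\mathcal H_\emptyset=\{\{b\}\}$ and $\mathcal H_{\{g\}}=\{\emptyset,\{b\}\}$. This uses $r-\lfloor r/4\rfloor=\lceil3r/4\rceil$ constants.

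In each block the following hold.

- (H1) Each $\mathcal H_Z$ is union-closed, and $\mathcal H_Z\subseteq\mathcal H_{Z'}$ when $Z\subseteq Z'$.
- (H2) If $Z$ contains all the new constants of the block, then $\mathcal H_Z$ contains all sets of its terms.
- (H3) Every non-minimal member of $\mathcal H_Z$ belongs to $\mathcal H_{Z-g}$ for some $g\in Z$.

These are clear for a block of one, and (H1) and (H2) are read from the table for a block of four. For (H3) there are three cases. If $|Z|=1$, the only non-minimal member is $abcd\in\mathcal H_\emptyset$. If $|Z|=2$, the non-minimal members lie in $\mathcal B=\mathcal H_x=\mathcal H_y$, except for $ab\in\mathcal H_{yz}$, which lies in $\mathcal H_z$. If $|Z|=3$, every non-empty set appears in one of the rows $xy$, $xz$, $yz$.

For $Z\subseteq G$ and $p\subseteq\{b_1,\dots,b_r\}$, write $p\in\mathcal H_Z$ if this holds in every block. These product families also satisfy (H1) and (H3). We construct $R'$ so that, for $A\subseteq C$ and $Z\subseteq G$,
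$$A\cup Z\text{ respects }R'\iff A=\emptyset\ \text{ or }\ p(A)\in\mathcal H_Z.\tag{1}$$

It is enough to do this in one block. For each pair $(p,Z)$ of the block with $p\notin\mathcal H_Z$, let $t$ be the summation of the terms of the block outside $p$ and its new constants outside $Z$. By (H2), $t$ mentions a new constant.

- If no member of $\mathcal H_Z$ is contained in $p$, add the duple $\bigodot C\le t$.
- Otherwise, the union of the members contained in $p$ is a member, so it omits some $b_i\in p$. Add the duple $b_i\le t$.

A set with non-empty part in $C$ and with pattern $(p,Z)$ in this block violates the added duple. Now suppose that $A'\cup Z'$ satisfies the right side of (1) and does not meet $t$. Then either $A'=\emptyset$ or, by (H1), the part of $p(A')$ in the block is a member of $\mathcal H_Z$ contained in $p$. In both cases the added duple is respected. This proves (1), with at most $2^7$ duples per block.

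(i) Each duple of $R'$ has a new constant on its right-hand side. It therefore holds when all new constants equal $\bigodot C$.

(ii) Let $U=A\cup Z$ be a non-redundant atom of the freest solution model of $S$ in the extended embedding. By (1), each singleton $\{g\}$ with $g\in G$ is an atom of that model. If $A=\emptyset$, then $U$ is such a singleton, and a singleton is never redundant.

Let $A\neq\emptyset$. There is no $g\in Z$ with $p(A)\in\mathcal H_{Z-g}$, since $U=(U-g)\cup\{g\}$ would then be redundant. By (H3), $p(A)$ is minimal in $\mathcal H_Z$.

Let $U'=A'\cup Z'\subseteq U$ be any atom of the extended freest model. We claim that $U'$ respects $S$. This is clear if $A'=\emptyset$. Otherwise $p(A')\in\mathcal H_{Z'}\subseteq\mathcal H_Z$ and $p(A')\subseteq p(A)$, so $p(A')=p(A)$. If $A'$ meets the left-hand side of a duple of $S$, then so does $A$. Hence $A$ meets the right-hand side, which is a summation of terms $b_i$, and therefore $A'$ meets it too.

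Thus every atom of the extended freest model contained in $U$ is an atom of the freest solution model. Since $U$ is non-redundant in the second model, it is non-redundant in the first. ∎

**Lemma 7.1.** *Consider an embedding of the ranking problem, and let $G=C-Q$.*

*i) Every subset of $Q$ has a lift.*

*ii) If the embedding is tight, the families*
$$\mathcal F_Y=\{A\subseteq Q: A\text{ has a lift disjoint from }Y\},\qquad Y\subseteq G,$$
*form a context system.*

*Proof.* (i) The sets $\emptyset$ and $C$ lift $\emptyset$ and $Q$. Any other subset is the top set $T_i$ of some ranking $S$, with $0<i<n$. Some model of $R$ realizes $S$, so $F_S\models q_i\not\le q_{i+1}$. By theorem 1, some $U\in\mathcal A(R^+\cup S)$ contains $q_i$ and omits $q_{i+1}$. Since $U\cap Q$ is a top set of $S$, it equals $T_i$.

(ii) The families are union-closed and contain $\emptyset$, and part (i) is (C1). For (C2), let $A,B\in\mathcal F_Y$ be incomparable, with lifts $U_A,U_B$ disjoint from $Y$. The atom $W=U_A\cup U_B$ is redundant in $F_C(R^+)$.

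Choose a ranking $S$ that has $A\cup B$ as a top set. Then $W$ is an atom of $F_S$, and tightness forces it to be redundant there. So $W$ is a union of strictly smaller atoms of $F_S$. Their intersections with $Q$ are top sets of $S$ and hence form a chain. One of these atoms, $W'$, therefore has $W'\cap Q=A\cup B$.

Take $g\in W-W'$. Then $g\in G-Y$, and $W'$ is a lift of $A\cup B$ disjoint from $Y+g$. ∎

**Theorem 5.** *For all sufficiently large $n$, the least number $k$ of auxiliary constants in a tight embedding of the ranking problem on $n$ items satisfies*
$$\frac{n}{17\log\log n}\le k\le\left\lceil\frac{3n}{4}\right\rceil.$$

*Proof.* The lower bound follows from lemma 7.1 and theorem 3. For the upper bound, apply theorem 4 to the first embedding of section 3. ∎

The separator set of the ranking problem has width $n$. Hence the number of constants in theorem 4 is optimal in the worst case up to a factor $O(\log\log r)$.

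**Theorem 6.** *For $n\ge2$, the least number $k$ of auxiliary constants in an explicit embedding of the ranking problem on $n$ items satisfies*
$$\frac{n(n-1)}4\le k\le n(n-1).$$

*Proof.* The upper bound is theorem 2. For the lower bound, consider an explicit embedding and let $G=C-Q$. Definition 2.5 has two consequences.

- (E1) If $U\in\mathcal A(R^+)$ and $U\subseteq K_S$, then $U$ respects $S$.
- (E2) If $U\in\mathcal A(R^+)$ respects $S$, then $U\cap K_S\in\mathcal A(R^+)$.

For $g\in G$, let $\mathcal D_g$ be the family of all top sets of all rankings $S$ with $g\notin K_S$.

Given a lift of $A$, intersect it successively with $K_S$ for every ranking $S$ that has $A$ as a top set. We call this *cleaning* the lift. By (E2), the result is still a lift of $A$, and it contains no $g$ with $A\in\mathcal D_g$.

*Claim. For each ranking $S=(q_1>\dots>q_n)$ and each $0\le i\le n-2$, there is $g\in G-K_S$ such that $T_j+q_{i+2}\notin\mathcal D_g$ for all $0\le j\le i$.*

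We say that such a $g$ *serves* $(S,i)$. To find one, put $b=q_{i+2}$. By lemma 7.1(i) and (E2), each $T_j$ has a lift $W_j\subseteq K_S$. Let $U_0$ be a cleaned lift of $\{b\}$. For $1\le j\le i$, let $U_j$ be the result of cleaning $U_{j-1}\cup W_j$. Then $U_j$ is a cleaned lift of $T_j+b$, and
$$U_0-K_S\supseteq U_1-K_S\supseteq\dots\supseteq U_i-K_S.$$
The set $T_i+b$ does not respect $S$, so by (E1) there is some $g\in U_i-K_S$. This $g$ belongs to every $U_j$, which proves the claim.

We now bound how often a fixed $g$ can serve. Let $S$ be a uniformly random ranking. For $0\le i\le n-1$, define
$$L_i=\{b\in Q-T_i:\ T_j+b\notin\mathcal D_g\text{ for all }0\le j\le i\},$$
so that $L_0\supseteq L_1\supseteq\cdots$. For $0\le i\le n$, let $\chi_i$ be 1 if $q_{j+1}\notin L_j$ for all $j<i$, and 0 otherwise. Both $L_i$ and $\chi_i$ depend only on $q_1,\dots,q_i$.

Put $\mu_i=\mathbb E[\chi_i|L_i|]$. Given $q_1,\dots,q_i$, the item $q_{i+1}$ is uniform in $Q-T_i$. Hence $\mathbb E\chi_i-\mathbb E\chi_{i+1}=\mu_i/(n-i)$, and
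$$\sum_{i=0}^{n-1}\frac{\mu_i}{n-i}\le1.\tag{2}$$

If $g$ serves $(S,i)$, then every top set of $S$ is in $\mathcal D_g$, so $q_{j+1}\notin L_j$ for every $j$. In particular, $\chi_{i+1}=1$ and $q_{i+2}\in L_i-L_{i+1}$. Conditioning on $q_1,\dots,q_{i+1}$ gives
$$(n-i-1)\Pr[g\text{ serves }(S,i)]\le\mathbb E\big[\chi_{i+1}(|L_i|-|L_{i+1}|)\big]\le\mu_i-\mu_{i+1}.$$

Multiply by $w_i=\sum_{j=0}^i1/(n-j)$ and add over $i$. Using (2),
$$\sum_{i=0}^{n-2}w_i(n-i-1)\Pr[g\text{ serves }(S,i)]\le\sum_{j=0}^{n-2}\frac{\mu_j-\mu_{n-1}}{n-j}\le1.$$

Finally, add over $g\in G$. By the claim, for each $i$ the probabilities sum to at least 1. Therefore
$$|G|\ge\sum_{i=0}^{n-2}w_i(n-i-1)=\sum_{j=0}^{n-2}\frac1{n-j}\binom{n-j}2=\frac{n(n-1)}4.\qquad∎$$

## 8 Context Constants

The context constants of [1] appear one at a time, on right-hand sides, even when they are reused. For embeddings of this form the order of growth can be determined exactly.

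**Theorem 7.** *For $n\ge2$, the least number $k$ of auxiliary constants in a tight and simple embedding of the ranking problem on $n$ items satisfies $\lfloor n/2\rfloor\le k\le n$.*

*Proof.* The third embedding of section 3 gives the upper bound.

For the lower bound, take the context system of lemma 7.1 and write $\mathcal F_g$ for $\mathcal F_{\{g\}}$. Auxiliary constants occur only on right-hand sides, so $A\in\mathcal F_Y$ if and only if $A\cup(G-Y)$ respects $R^+$. Each duple mentions at most one of them, so $\mathcal F_Y=\bigcap_{g\in Y}\mathcal F_g$.

Let $A$ and $B$ be incomparable. Applying (C2) with $Y=\{g:A,B\in\mathcal F_g\}$ gives a constant $g$ such that
$$A\cup B\in\mathcal F_g\quad\text{and}\quad\{A,B\}\not\subseteq\mathcal F_g.\tag{3}$$

Call $g$ *absent* from an interval $[D,E]=\{A:D\subseteq A\subseteq E\}$ if $\mathcal F_g$ has no member in it. We shrink the interval $[\emptyset,Q]$ step by step, in the manner of a gate elimination argument.

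Suppose $|E-D|\ge2$, and choose distinct $a,b\in E-D$. Apply (3) to $E-a$ and $E-b$. We obtain $g$ with $E\in\mathcal F_g$ and, say, $E-a\notin\mathcal F_g$. In particular, $g$ is not absent from $[D,E]$.

Some $d\in(E-a)-D$ is omitted by every member of $\mathcal F_g$ in $[D,E-a]$. If there are no such members, take $d=b$. Otherwise their union belongs to $\mathcal F_g$, so it is a proper subset of $E-a$ that contains $D$.

Replace $[D,E]$ by $[D+d,E-a]$. Now $g$ is absent, and all previously absent constants remain absent. Each step lowers $|E-D|$ by two, so there are $\lfloor n/2\rfloor$ steps, and they use different constants $g$. ∎

## 9 Notation

Logarithms are in base 2. We write $A+c$ for $A\cup\{c\}$ and $A-c$ for $A-\{c\}$. Two sets are incomparable if neither contains the other. A family is union-closed if it contains the union of any two of its members. The term $\bigodot C$ is the idempotent summation of all the constants in $C$. A list of atoms in square brackets denotes the model they spawn.
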